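\documentclass[10pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Robust pricing at the solvency boundary]{Distributionally robust investment and marginal utility pricing at the solvency boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
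We study the effect of model uncertainty on a one period investor who holds every risky asset and no cash. Uncertainty is a $p$-Wasserstein ball of laws of non-negative prices, with radius $\delta$ and $1<p<\infty$. The baseline model has thin tails at zero and at infinity, as a lognormal model does. The utility is of power type and bounded above, with relative risk aversion $\gamma>1$ at zero wealth. The known first-order sensitivity formulae are finite here, but we show that they can be wrong, and we find the leading terms of the value, the strategy and Davis' prices for all such $p$ and $\gamma$. If $\gamma>p$, the leading price correction is the value of a jump to default, and its order is a fractional power of $\delta$. For an agent with no wish to borrow, the exponent is $\max\{(p-1)/(\gamma-1),\,p/(\gamma+1)\}$, while the value keeps its usual sensitivity for all $\gamma<2p-1$. This gives an explicit robust correction to the Black--Scholes formula in Rubinstein's model. For an agent who would like to borrow, options on non-traded assets can have an interval of classical Davis prices. We give conditions under which vanishing uncertainty selects one of them, and identify it.
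\end{abstract}

\maketitle

\section{Introduction}

Marginal utility pricing, in the sense of Davis \cite{Davis}, turns a model $\P$ and a utility function $u$ into a pricing rule. Ob{\l}\'oj and Wiesel \cite{OW} asked how this rule responds when the agent guards against all models in a Wasserstein ball of radius $\delta$ around $\P$. They obtained explicit first-order expansions in $\delta$ for the value, the optimal strategy and the price. Their standing assumption keeps the agent's wealth a fixed distance inside the domain of $u$, for every strategy and in every state.

The best known marginal utility price does not satisfy this assumption. In Rubinstein's model \cite{Rubinstein}, an agent with power utility holds a lognormal market and no cash, and values options by the Black--Scholes formula. Such positions are common. A representative agent holds no cash whenever the bond is in zero net supply, and neither does an agent who would like to borrow but has to stay solvent. These agents are ruined if prices fall to zero, and every Wasserstein ball of finite order contains models in which this happens. Yet for a lognormal baseline all the integrals in the formulae of \cite{OW} are finite. Are the formulae then still correct? If not, what is the robust Black--Scholes price?

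We answer these questions for any number of assets, under Assumptions \ref{ass:1} and \ref{ass:2} below. The answer depends on the order $p\in(1,\infty)$ of the ball and on the relative risk aversion $\gamma>1$ at zero wealth. We show that the worst-case model has two parts: a small shift of prices, as in \cite{OW}, and a crash, which sends a set of low outcomes exactly to zero. The agent responds to the crash with a cash buffer. The crash has probability $o(\delta)$, but it is priced at the marginal utility of that buffer. For $\gamma>p$ it dominates the shift, and the leading price correction is proportional to what the hedged option pays on default.

For an agent with no wish to borrow there are two thresholds. The formulae for the strategy and the prices fail when $\gamma>p$. The formula for the value holds for $\gamma<2p-1$ and fails for $\gamma>2p-1$. For the quadratic Wasserstein distance, the thresholds are risk aversions of two and three. Between them, the value function gives no first-order sign that prices have become infinitely sensitive. For an agent who would like to borrow, both thresholds equal $p$ and the price of the crash does not vanish with $\delta$. This leads to a rule for choosing among non-unique classical Davis prices.

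Section \ref{sec:base} sets up the baseline problem and section \ref{sec:lit} discusses earlier work. Section \ref{sec:main} summarises the results and section \ref{sec:ex} works them out in examples. The theorems on investment and on pricing are stated and proved in sections \ref{sec:inv} and \ref{sec:price}. Appendix \ref{app} contains the proofs for section \ref{sec:base}.

\section{The baseline problems of a fully invested agent}\label{sec:base}

There are $d\ge1$ risky assets, with discounted prices $S_0\in(0,\infty)^d$ today and $S\in\cS=[0,\infty)^d$ at time one. We put $X=S-S_0$. A model is a law of $S$. The baseline model is $\P$, with expectation $\E$ and $L^q$-norm $\|\cdot\|_q$, and $|\cdot|$ is the Euclidean norm. An agent with unit capital who buys $\pi\in\R^d$ shares has cash $\eta(\pi)$ and terminal wealth $w_\pi(S)$, where
\[
\eta(\pi)=1-\ip{\pi}{S_0},\qquad w_\pi(s)=\eta(\pi)+\ip{\pi}{s}.
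\]
The strategies with $w_\pi\ge0$ on $\cS$ form the simplex $\cA=\{\pi\in[0,\infty)^d:\eta(\pi)\ge0\}$.

A positive measurable function $f$ is \emph{regularly varying} (always at zero) with index $\alpha$ if $f(\kappa x)/f(x)\to\kappa^\alpha$ as $x\downarrow0$, for all $\kappa>0$. It is \emph{slowly varying} if $\alpha=0$. We use the following facts from \cite[Chapter 1]{BGT}. The convergence is locally uniform in $\kappa$, and $f(x)=x^{\alpha+o(1)}$. If $f$ is monotone and slowly varying, then $\int_0^xf\sim xf(x)$. If $\alpha>0$, then $f$ has an asymptotic inverse, which is regularly varying with index $1/\alpha$. In that case, for $x,y\downarrow0$, the bound $f(x)\le(1+o(1))f(y)$ implies $x\le(1+o(1))y$.

\subsection{Optimal investment}

\begin{assumption}[Standing assumption]\label{ass:1}\mbox{}
\begin{enumerate}[(i)]
\item The utility $u:(0,\infty)\to(-\infty,0)$ is $C^2$ with $u'>0$, and $u=-\infty$ on $(-\infty,0]$. The relative risk aversion $R(x)=-xu''(x)/u'(x)$ satisfies $0<\inf R\le\sup R<\infty$ and $R(0+)=\gamma>1$.
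\item $\P$ is concentrated on $(0,\infty)^d$, has moments of all orders, and $\P(\ip{\pi}{X}\neq0)>0$ for $\pi\ne0$. The quantile function
\[
L(m)=\inf\{x:\P(|S|\le x)\ge m\}
\]
is slowly varying.
\end{enumerate}
\end{assumption}

Part (i) covers $u(x)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>1$. The condition on $L$ holds if $|S|$ is bounded away from zero. It also holds for non-degenerate multivariate lognormal laws, see appendix \ref{app}. It implies that $|S|$ has all negative moments.

The function $U(\pi)=\E[u(w_\pi(S))]$ is upper semicontinuous by Fatou's lemma, and strictly concave where finite. It therefore has a unique maximiser $\pi^\star$ in $\cA$.

\begin{assumption}[Full investment, also standing]\label{ass:2}
$\pi^\star\in(0,\infty)^d$ and $\eta(\pi^\star)=0$.
\end{assumption}

We write
\[
V=U(\pi^\star),\quad W=\ip{\pi^\star}{S},\quad H=-\E[u''(W)XX^\top],\quad \beta=\ip{S_0}{H^{-1}S_0}.
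\]

\begin{lemma}\label{lem:base}
The function $u'$ is regularly varying with index $-\gamma$, and $|u(x)|\sim xu'(x)/(\gamma-1)$ as $x\downarrow0$. The functions $|u|,u',|u''|$ are bounded by $C(x^n+x^{-n})$ for some $C,n$. The matrix $H$ is positive definite, and there is $\ell\ge0$ with $\E[u'(W)X]=\ell S_0$. As $\pi\to\pi^\star$ in $\cA$,
\begin{equation}\label{eq:taylor}
U(\pi)=V-\ell\,\eta(\pi)-\tfrac12\ip{\pi-\pi^\star}{H(\pi-\pi^\star)}+o(|\pi-\pi^\star|^2).
\end{equation}
\end{lemma}

The number $\ell$ is the multiplier of the solvency constraint. If $\ell=0$ the agent has no wish to borrow, as for a representative agent. If $\ell>0$ the constraint binds.

\subsection{Marginal utility price}

Let $Z=\E[u'(W)]+\ell$ and define a probability measure $\Q_u$ on $\cS$ by
\[
\E_{\Q_u}[f]=\frac{\E[u'(W)f(S)]+\ell f(0)}{Z}.
\]
By Lemma \ref{lem:base}, $\E_{\Q_u}[X]=0$. Except when we discuss non-traded assets, the option payoff $g:\cS\to\R$ is Lipschitz and differentiable at $\P$-almost every point. We set $\hat p=\E_{\Q_u}[g]$.

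\begin{lemma}\label{lem:classical}
If $\ell=0$, or if $0$ lies in the support of $\P$, then
\[
\E\big[u\big(w_\pi(S)+\eps(g(S)-\hat p)\big)\big]\le V\quad\text{for all }\pi\in\R^d,\ \eps\in\R.
\]
\end{lemma}

In these cases $V$ is the unconstrained value and $\hat p$ is a Davis price. In the remaining case an agent who trusts $\P$ would borrow, but any model uncertainty rules this out. In all cases $V$, $\pi^\star$ and $\hat p$ will be the limits of their robust counterparts.

We also need the hedged payoff
\begin{equation}\label{eq:hedge}
\tilde g(s)=g(s)-\hat p-\ip{h}{s-S_0},\qquad h=-H^{-1}\E[u''(W)(g(S)-\hat p)X].
\end{equation}
For $\ell=0$, $h$ is the mean-square hedge under the weight $-u''(W)$, in the spirit of the utility-based hedge of \cite{KSi}. By construction,
\begin{equation}\label{eq:orth}
\E[u'(W)\tilde g(S)]=-\ell\,\tilde g(0),\qquad \E[u''(W)\tilde g(S)X]=0.
\end{equation}

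\section{Model misspecification and ruin}\label{sec:lit}

The analysis in \cite{OW} rests on the general sensitivity results of Bartl, Drapeau, Ob{\l}\'oj and Wiesel \cite{BDOW}. These have since been extended to adapted and causal distances \cite{BW,JO}, to martingale constraints \cite{ST}, and to expansions of higher order \cite{Sau}. This theory concerns smooth criteria of polynomial growth. The worst case is then, to leading order, a small displacement along a gradient, and expansions are in integer powers of $\delta$. Our description of the shift is the one found in \cite{BDOW}. Fractional rates are known for non-smooth criteria: \cite{LWW}, for example, find the order $\delta^{p/(p+1)}$ for a quantile. Our rates come instead from the game between the agent and nature, since the robust value of the fixed strategy $\pi^\star$ is $-\infty$ for every $\delta>0$.

This last degeneracy is known. Li \cite{Li} notes it for a fully invested logarithmic investor, and avoids it by placing the ball on log-returns. We keep the ball on prices, as in \cite{OW}, and let the agent use the bond. The fragility of power utility under small changes in the tail was stressed by Geweke \cite{Geweke} and Weitzman \cite{Weitzman}. That rare disasters can dominate prices goes back to Rietz \cite{Rietz}, and option pricing with a jump to default to Merton \cite{Merton}. In those two papers the disaster is an input of the model. Here it is absent from the baseline, and its probability is determined by $\delta$. A relative entropy ball cannot produce it, since all its elements are absolutely continuous with respect to $\P$; see \cite{Abou} for marginal prices in that setting.

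Finally, binding solvency constraints are known to give the dual optimiser a singular part, and Davis prices may then fail to be unique \cite{KS,HKS,LSZ}. The atom of $\Q_u$ at zero is a one period instance. To our knowledge, neither the expansions below nor the selection of a price by vanishing Wasserstein uncertainty have been obtained before.

\section{The robust problem: summary of the main results}\label{sec:main}

Fix $p\in(1,\infty)$ and $q=p/(p-1)$. The ball $B_\delta(\P)$ consists of the laws of all $\cS$-valued $Y$ which can be coupled with $S\sim\P$ so that $\E|Y-S|^p\le\delta^p$. It is convex and weakly compact. Put
\[
V(\delta,\eps,x)=\sup_{\pi\in\R^d}\ \inf_{\tilde\P\in B_\delta(\P)}\E_{\tilde\P}\big[u\big(w_\pi(S)+\eps(g(S)-x)\big)\big].
\]
For $\delta>0$ we write $V(\delta)=V(\delta,0,x)$ and let $\pi_\delta$ be an optimiser for $V(\delta)$.

\begin{definition}\label{def:price}
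A number $x$ is a \emph{marginal utility price} of $g$ at level $\delta\ge0$ if $V(\delta,\eps,x)\le V(\delta,0,x)$ for all $\eps\in\R$. For $\delta>0$ we denote any such number by $\hat p(\delta)$.
\end{definition}

This is the formulation of \cite{HKS}. Since $V(\delta,\cdot,x)$ is concave, it is the zero-derivative condition of \cite{Davis,OW} whenever the derivative exists.

\subsection{The formal sensitivities}

Let
\[
\Upsilon=|\pi^\star|\,\|u'(W)\|_q,\qquad T=\frac{\pi^\star}{|\pi^\star|}\left(\frac{u'(W)}{\|u'(W)\|_q}\right)^{q-1},
\]
so that $\E|T|^p=1$. For $f$ Lipschitz and $\P$-a.e.\ differentiable, let
\[
D(f)=\E\big[u''(W)\ip{\pi^\star}{T}f(S)+u'(W)\ip{\nabla f(S)}{T}\big].
\]
Applying $D$ to $X$ coordinatewise, we define
\[
\dot\pi=-H^{-1}D(X),\qquad\dot\eta=-\ip{S_0}{\dot\pi},\qquad\dot p=-D(\tilde g)/Z.
\]

\begin{remark}
For $\ell=0$, the quantities $-\Upsilon$, $\dot\pi$ and $\dot p$ are the sensitivities of the value, the strategy and the price in \cite{OW}, with one change when $d\ge2$. The vector $D(X)$, which is the gradient of $|\pi|\,\|u'(w_\pi(S))\|_q$ at $\pi^\star$, contains $\ip{\pi^\star}{T}X$ where the arXiv version of \cite{OW} has $\ip{\pi^\star}{X}T$. Our proofs do not use the results of that paper.
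\end{remark}

\subsection{The cash buffer}

All rates are determined by one scalar equation. For small $x>0$ put
\[
M(x)=\frac{\ell+x/\beta}{u'(x)},\qquad\Lambda(x)=L(M(x)),
\]
\[
\Phi_1(x)=\left(\frac{\Upsilon\Lambda(x)^p}{p\,|u(x)|}\right)^{q},\qquad\Phi_2(x)=M(x)\Lambda(x)^p,\qquad\Phi=\Phi_1+\Phi_2.
\]
Informally, $M(x)$ is the crash probability which makes the agent hold cash $x$. Nature takes this mass from the states with $|S|\le\Lambda(x)$, at a transport cost $\Phi_2(x)$. The amount $\Phi_1(x)$ is what nature spends on the shift when the two uses of its budget are equally effective at the margin.

Let $\rho=\gamma+1$ if $\ell=0$, and $\rho=\gamma$ if $\ell>0$. Then $M$ and $\Phi_2$ are regularly varying with index $\rho$, $\Lambda$ is slowly varying, and $\Phi_1$ has index $q(\gamma-1)$. Hence there is $b=b(\delta)\to0$, unique up to asymptotic equivalence, with
\begin{equation}\label{eq:b}
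\Phi(b)\sim\delta^p,\qquad\text{and}\qquad b=\delta^{\theta+o(1)},\quad\theta=\max\Big\{\frac{p-1}{\gamma-1},\frac p\rho\Big\}.
\end{equation}
The size of the shift and the additional weight of the crash are
\begin{equation}\label{eq:ta}
t=\Phi_1(b)^{1/p},\qquad
a=\begin{cases}(b-t\dot\eta)^+/\beta&\text{if }\ell=0,\\ (b-t\dot\eta)/\beta&\text{if }\ell>0.\end{cases}
\end{equation}

\subsection{Value, strategy and price}

Theorems \ref{thm:inv} and \ref{thm:price} show that, as $\delta\downarrow0$,
\begin{align}
V(\delta)&=V-\Upsilon t-\frac{\gamma\ell}{\gamma-1}\,b-\frac{\gamma+1}{2(\gamma-1)\beta}\,b^2+o(\delta+\ell b+b^2),\label{eq:V}\\
\pi_\delta&=\pi^\star+t\,\dot\pi-a\,H^{-1}S_0+o(\delta+b),\label{eq:pi}\\
\hat p(\delta)&=\hat p+t\,\dot p+\frac aZ\,\tilde g(0)+o(\delta+b).\label{eq:p}
\end{align}
These hold for all $p,\gamma>1$, including the thresholds. To read them, let $\gamma_c=2p-1$ if $\ell=0$ and $\gamma_c=p$ if $\ell>0$. Comparing the indices of $\Phi_1$ and $\Phi_2$ gives $t\sim\delta$ for $\gamma<\gamma_c$, and $t=o(\delta)$ for $\gamma>\gamma_c$. This yields four regimes.
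\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c|c}
&\theta&V-V(\delta)\sim&\text{cash }\eta(\pi_\delta)\\\hline
\gamma<p&\frac{p-1}{\gamma-1}>1&\Upsilon\delta&O(\delta)\\
\ell=0,\ p<\gamma<2p-1&\frac{p-1}{\gamma-1}\in(\frac12,1)&\Upsilon\delta&\sim b\\
\ell=0,\ \gamma>2p-1&\frac{p}{\gamma+1}<\frac12&\frac{\gamma+1}{2(\gamma-1)\beta}\,b^2&\sim b\\
\ell>0,\ \gamma>p&\frac p\gamma<1&\frac{\gamma\ell}{\gamma-1}\,b&\sim b
\end{array}
\]
In the first row all three expansions are linear in $\delta$. If also $\ell=0$ and $\dot\eta\ge0$, the slopes are the formal ones. In the other three rows, and whenever $b/\delta\to\infty$,
\begin{equation}\label{eq:jump}
\hat p(\delta)=\hat p+\frac{b}{\beta Z}\,\tilde g(0)+o(b).
\end{equation}
Every option whose hedge is not exact on default then has an infinite price sensitivity. For $\ell=0$, the factor $b/(\beta Z)$ is, to leading order, the agent's risk-neutral default probability.

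If $|S|$ is bounded away from zero, the formal sensitivities do not depend on $u$ near zero. Two agents can then share the same baseline strategy, prices and formal sensitivities, and still belong to different rows of the table.

\section{Examples}\label{sec:ex}

We take $d=1$, $S_0=1$ and $u(x)=x^{1-\gamma}/(1-\gamma)$. Assumption \ref{ass:2} holds, with $\pi^\star=1$, exactly when $\ell=\E[S^{-\gamma}(S-1)]\ge0$.

Suppose first that $\ell=0$, and put $v=\E_{\Q_u}[1/S]-1>0$. Then $\E_{\Q_u}[X^2/S]=v=-\E_{\Q_u}[X/S]$. Hence $1/\beta=\gamma Zv$, and \eqref{eq:hedge} gives
\begin{equation}\label{eq:cov}
\frac{\tilde g(0)}{\beta Z}=\gamma\,\mathrm{Cov}_{\Q_u}\Big(S,\frac{g(S)-g(0)}{S}\Big).
\end{equation}
For convex $g$ the second argument is non-decreasing in $S$, so the correction in \eqref{eq:jump} is non-negative.

Since $T/S$ is decreasing in $S$, we have $D(X)=Z\,\E_{\Q_u}[T-\gamma XT/S]>0$, and so $\dot\eta>0$. All three formulae of \cite{OW} therefore remain valid for $\gamma<p$.

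Equation \eqref{eq:b} becomes $b\sim c_0\,\delta^\theta\Lambda(b)^{-\omega}$, where
\begin{equation}\label{eq:const}
(\omega,c_0)=\begin{cases}
\Big(\frac p{\gamma-1},\ \big(\frac{p}{(\gamma-1)\Upsilon}\big)^{1/(\gamma-1)}\Big)&\text{if }\gamma<2p-1,\\[6pt]
\Big(\frac p{\gamma+1},\ (\gamma Zv)^{-1/(\gamma+1)}\Big)&\text{if }\gamma>2p-1.
\end{cases}
\end{equation}
For $\gamma=2p-1$ the ratio $\Phi_1/\Phi_2$ is a constant multiple of $\Lambda^q$, so the second line also applies if $L(0+)=0$.

\subsection{Binomial model}

Let $S\in\{s_-,s_+\}$ with $0<s_-<1<s_+$, and choose the probabilities so that $\ell=0$. Then $\Lambda=s_-$ near zero, and $b\sim c_0s_-^{-\omega}\delta^\theta$ for $\gamma\ne2p-1$. For a call with strike $K\in(s_-,s_+)$, the hedge $h=(s_+-K)/(s_+-s_-)$ is the replicating one and $\tilde g(0)=hs_-$. Also $v=(s_+-1)(1-s_-)/(s_-s_+)$. For $\gamma>p$ with $\gamma\neq2p-1$ we obtain
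\[
\hat p(\delta)-\hat p\sim\gamma v\,h\,c_0\,s_-^{1-\omega}\,\delta^\theta,\qquad\theta<1.
\]
Thus even a replication price in a complete market can have infinite sensitivity.

\subsection{Lognormal model}

Let $\log S$ be normal with mean $\mu=(\gamma-\frac12)\sigma^2$ and variance $\sigma^2$. This is Rubinstein's model: $\ell=0$ and $\hat p$ is the Black--Scholes price. Here
\[
Z=e^{-\gamma(\gamma-1)\sigma^2/2},\qquad v=e^{\sigma^2}-1,\qquad\Upsilon=e^{-\gamma\mu+q\gamma^2\sigma^2/2}.
\]
Put $y=\log(1/b)$ and $\varsigma=\omega\sigma\sqrt{2(\gamma+1)}$. Since $\log L(m)=\mu-\sigma\sqrt{2\log(1/m)}+o(1)$, the equation for $b$ reads
\[
y+\varsigma\sqrt y=\theta\log(1/\delta)+\omega\mu-\log c_0+o(1).
\]
Thus $\sqrt y=\sqrt{\theta\log(1/\delta)}-\varsigma/2+o(1)$, and
\[
b\sim c_0\,e^{-\omega\mu-\varsigma^2/2}\ \delta^\theta\exp\Big(\varsigma\sqrt{\theta\log(1/\delta)}\Big).
\]
In particular, $b/\delta\to\infty$ exactly when $\gamma\ge p$, and $b^2/\delta\to\infty$ exactly when $\gamma\ge2p-1$.

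Let $\cN$ be the standard normal distribution function and $d_j=-\sigma^{-1}\log K+(\frac32-j)\sigma$. For $\gamma\ge p$, \eqref{eq:jump} and \eqref{eq:cov} give the robust price of a call with strike $K>0$:
\[
\hat p(\delta)=\cN(d_1)-K\cN(d_2)+\gamma b\Big(\cN(d_1)-(1+K)\cN(d_2)+Ke^{\sigma^2}\cN(d_3)\Big)+o(b).
\]
The bracket is strictly positive by \eqref{eq:cov}, so small uncertainty raises the implied volatility at each fixed strike. In this model call prices have a finite sensitivity if and only if $\gamma<p$, and the value has one if and only if $\gamma<2p-1$.

\subsection{Lognormal model with basis risk}

Now let $\mu>(\gamma-\frac12)\sigma^2$, so that
\[
\ell/Z=1-e^{-\mu+(\gamma-1/2)\sigma^2}>0.
\]
Let $\Xi$ be a non-traded asset such that $(\log S,\log\Xi)$ is non-degenerate Gaussian with correlation $\varrho$. Consider the put $(K-\Xi)^+$, and set $x_0=\E[S^{-\gamma}(K-\Xi)^+]/Z$. By Theorem \ref{thm:select}, every point of $[x_0,x_0+K\ell/Z]$ is a classical marginal price. For small $\delta>0$ the price is unique, and
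\[
\lim_{\delta\downarrow0}\hat p(\delta)=x_0+\frac\ell Z\times
\begin{cases}K&\text{if }\varrho>0,\\ \E[(K-\Xi)^+]&\text{if }\varrho=0,\\0&\text{if }\varrho<0.\end{cases}
\]
Any non-zero correlation, however small, selects an endpoint of the interval.

\section{Robust expected utility maximisation}\label{sec:inv}

Below, $c,C>0$ are constants which do not depend on $\delta$ and may change from line to line.

\subsection{Least favourable models}

\begin{lemma}\label{lem:exist}
For $\delta>0$ an optimiser $\pi_\delta$ exists. Every optimiser lies in $\cA$ and has $\eta(\pi_\delta)>0$. As $\delta\downarrow0$, $V(\delta)\to V$ and $\pi_\delta\to\pi^\star$.
\end{lemma}

\begin{proof}
For each $y\in\cS$, the ball contains a mixture of $\P$ and a small point mass at $y$. The robust criterion is therefore $-\infty$ unless $w_\pi>0$ on $\cS$, that is, unless $\pi\in\cA$ and $\eta(\pi)>0$. It is upper semicontinuous by Fatou's lemma and finite at $\pi=0$, so an optimiser exists.

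For $\alpha\in(0,1)$ the function $u\circ w_{\alpha\pi^\star}$ is Lipschitz. Hence
\[
\liminf_{\delta\downarrow0}V(\delta)\ge U(\alpha\pi^\star)\ge\alpha V+(1-\alpha)u(1).
\]
As $V(\delta)\le U(\pi_\delta)\le V$, both $V(\delta)$ and $U(\pi_\delta)$ tend to $V$. Upper semicontinuity of $U$ and uniqueness of $\pi^\star$ give $\pi_\delta\to\pi^\star$.
\end{proof}

We fix a choice of $\pi_\delta$ and write $\eta=\eta(\pi_\delta)$ and $\Delta=\pi_\delta-\pi^\star$. From now on $\delta$ is so small that all coordinates of $\pi_\delta$ are at least $c$. In particular, $\ip{\pi_\delta}{y}\ge c|y|$ on $\cS$. We call $\P^\star\in B_\delta(\P)$ \emph{least favourable} if
\begin{equation}\label{eq:lf}
\E_{\P^\star}[u(w_{\pi_\delta})]=V(\delta)\quad\text{and}\quad\E_{\P^\star}[u'(w_{\pi_\delta})X]=0.
\end{equation}

\begin{lemma}\label{lem:saddle}
Least favourable models exist. For continuous $g$ of linear growth, the marginal utility prices at level $\delta$ are exactly the numbers
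\[
\E_{\P^\star}[u'(w_{\pi_\delta})g]\big/\E_{\P^\star}[u'(w_{\pi_\delta})],\qquad\P^\star\text{ least favourable}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $J(\pi,\eps,\tilde\P)=\E_{\tilde\P}[u(w_\pi+\eps(g-x))]$. On a small closed ball $\cK$ around $(\pi_\delta,0)$, the argument of $u$ is at least $\eta/2$ in every state. There $J$ is concave and differentiable in $(\pi,\eps)$, and affine and weakly continuous in $\tilde\P$. Both $\cK$ and $B_\delta(\P)$ are convex and compact, so the minimax theorem \cite{Sion} gives
\[
\max_{\cK}\min_{B_\delta(\P)}J=\min_{B_\delta(\P)}\max_{\cK}J.
\]
If $x$ is a marginal price, the left side equals $V(\delta)$. A minimiser $\P^\star$ on the right then satisfies $J(\cdot,\cdot,\P^\star)\le V(\delta)\le J(\pi_\delta,0,\P^\star)$ on $\cK$. So $J(\pi_\delta,0,\P^\star)=V(\delta)$, and the gradient in $(\pi,\eps)$ vanishes there. This is \eqref{eq:lf} together with the stated formula for $x$. The choice $g=0$, $x=0$ proves existence.

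Conversely, suppose that \eqref{eq:lf} and the formula for $x$ hold. The tangent line inequality for $u$ at $w_{\pi_\delta}$ gives $J(\pi,\eps,\P^\star)\le V(\delta)$ for all $(\pi,\eps)\in\R^{d+1}$. Hence $x$ is a marginal price.
\end{proof}

The next lemma is the Lagrangian description of a Wasserstein worst case, as in \cite{BM,GK}. We include the short proof.

\begin{lemma}\label{lem:mult}
For small $\delta$ there is $\lambda=\lambda_\delta>0$ with the following property. Suppose that $S\sim\P$, $Y\in\cS$, $\E|Y-S|^p\le\delta^p$ and $\E[u(w_{\pi_\delta}(Y))]=V(\delta)$. Then $\E|Y-S|^p=\delta^p$, and $Y$ almost surely minimises $F_S$ over $\cS$, where
\[
F_s(y)=u(w_{\pi_\delta}(y))+\lambda|y-s|^p.
\]
If $\P$ has a Lebesgue density, then $F_s$ has a unique minimiser $y_\delta(s)$ for $\P$-a.e.\ $s$, and the least favourable model is unique.
\end{lemma}

\begin{proof}
Let $\phi(z)$ be the infimum of $\E[u(w_{\pi_\delta}(Y))]$ over all pairs with $S\sim\P$ and $\E|Y-S|^p\le z$. It is finite and non-increasing, and it is convex because couplings can be mixed. Let $-\lambda\le0$ be a subgradient at $\delta^p$. Every pair of finite cost then satisfies
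\begin{equation}\label{eq:lagr}
\E[F_S(Y)]\ge V(\delta)+\lambda\delta^p.
\end{equation}
If $\lambda=0$, the choice $Y=0$ gives $u(\eta)\ge V(\delta)$. This is false for small $\delta$, since $u(\eta)\to-\infty$. So $\lambda>0$.

For a pair as in the statement, \eqref{eq:lagr} forces $\E|Y-S|^p=\delta^p$ and holds with equality. The function $F$ is continuous, and the minimisers of $F_s$ exist and satisfy $\lambda|y-s|^p\le|u(\eta)|$. Applying \eqref{eq:lagr} to a Borel selection of minimisers shows that $F_S(Y)=\psi(S)$ a.s., where $\psi(s)=\min F_s$.

The function $\psi$ is locally Lipschitz, hence differentiable Lebesgue-a.e. Let $s$ be an interior point of differentiability and $y$ a minimiser of $F_s$. Then $s'\mapsto F_{s'}(y)-\psi(s')$ is minimal at $s$, so $\nabla\psi(s)=\lambda(\nabla|\cdot|^p)(s-y)$. As $\nabla|\cdot|^p$ is injective, this determines $y$.
\end{proof}

\subsection{The shift and the crash}

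The function $F_s$ is not convex. The key step is that a minimiser either destroys all asset value, or leaves wealth of at least the order of $|s|$.

\begin{lemma}\label{lem:dich}
Let $s\in(0,\infty)^d$, let $y\ne0$ minimise $F_s$ over $\cS$, and put $w=w_{\pi_\delta}(y)$. Then
\[
c|s|\le w\le C(1+|s|)\qquad\text{and}\qquad p\lambda|y-s|^{p-1}\le|\pi_\delta|\,u'(w).
\]
\end{lemma}

\begin{proof}
From $F_s(y)\le F_s(s)$ we get $w\le w_{\pi_\delta}(s)\le C(1+|s|)$. Put $z=|y-s|$. The map $\alpha\mapsto F_s(\alpha s)$ has a positive derivative at $\alpha=1$, so $z>0$. The right derivative of $\alpha\mapsto F_s(y+\alpha(s-y))$ at zero is non-negative. Hence
\[
p\lambda z^p\le u'(w)\ip{\pi_\delta}{s-y}\le|\pi_\delta|\,u'(w)\,z,
\]
which is the last claim.

The map $\alpha\mapsto F_s(\alpha y)$ is $C^2$ near $\alpha=1$ and minimal there. The Hessian of $|\cdot|^p$ at $y-s$ has norm at most $p^2z^{p-2}$. Therefore
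\[
0\le u''(w)\ip{\pi_\delta}{y}^2+p^2\lambda z^{p-2}|y|^2 .
\]
Since $\ip{\pi_\delta}{y}\ge c|y|>0$, we obtain $|u''(w)|\le C\lambda z^{p-2}\le Cu'(w)/z$. Thus $z\le Cw/R(w)\le Cw$. Also $|y|\le Cw$, and so $|s|\le|y|+z\le Cw$.
\end{proof}

For each small $\delta$ choose any least favourable model, and realise it as the law of $Y=Y_\delta$ with $\E|Y-S|^p\le\delta^p$. Using an independent uniform variable, we do this on one probability space with the same $S$ for all $\delta$. Put
\[
A=\{Y=0\},\quad m=\P(A),\quad k=m\,u'(\eta),\quad\tilde W=w_{\pi_\delta}(Y),\quad\tau=\Big(\frac{\Upsilon}{p\lambda}\Big)^{q-1}.
\]
We write $\Gamma$ for any random variable of the form $C(|S|^n+|S|^{-n})$ with $C,n$ independent of $\delta$. It has moments of all orders. On $A^c$, by Lemmas \ref{lem:base} and \ref{lem:dich}, $|Y|\le\Gamma$, and $|u|,u',|u''|$ are bounded by $\Gamma$ on the interval spanned by $W$, $w_{\pi_\delta}(S)$ and $\tilde W$.

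\begin{lemma}\label{lem:shift}
As $\delta\downarrow0$, the following hold.
\begin{enumerate}[(i)]
\item $\E[\Gamma\one_A]=o(\delta)$.
\item $\tau^{-1}(S-Y)\one_{A^c}\to T$ in $L^n$ for every finite $n$. Moreover,
\begin{equation}\label{eq:budget}
\delta^p=(1+o(1))\,\tau^p+\E[|S|^p\one_A],\qquad\text{so that }\tau=O(\delta).
\end{equation}
\item For $f$ Lipschitz and $\P$-a.e.\ differentiable,
\begin{multline*}
\E[u'(\tilde W)f(Y)]=\E[u'(W)f(S)]+kf(0)+\ip{\Delta}{\E[u''(W)f(S)X]}\\-\tau D(f)+o(\delta+|\Delta|).
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\E[|S|^p\one_A]\le\delta^p$, H\"older's inequality gives $\E[\Gamma\one_A]\le\delta\,\|\Gamma|S|^{-1}\one_A\|_q$. In particular $m=O(\delta)$, and then the last norm tends to zero.

(ii) We have $Y\to S$ and $\tilde W\to W$ in probability. So $Y$ lies in the interior of $\cS$ with probability tending to one. There the condition $\nabla F_S(Y)=0$ reads
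\[
\frac{S-Y}{\tau}=\frac{\pi_\delta}{|\pi_\delta|}\Big(\frac{|\pi_\delta|u'(\tilde W)}{\Upsilon}\Big)^{q-1}.
\]
This gives convergence to $T$ in probability. By Lemma \ref{lem:dich}, $|S-Y|\le\tau\Gamma$ on $A^c$, so the convergence holds in each $L^n$. Now \eqref{eq:budget} follows from $\E|T|^p=1$ and $\E|Y-S|^p=\delta^p$.

(iii) The event $A$ contributes exactly $kf(0)$ to the left side. By (i), it contributes $o(\delta)$ to $\E[u'(W)f(S)]$. On $A^c$,
\[
u'(\tilde W)f(Y)-u'(W)f(S)=I\big(\ip{\Delta}{X}-\ip{\pi_\delta}{S-Y}\big)f(Y)+u'(W)\big(f(Y)-f(S)\big),
\]
where $I=\int_0^1u''(W+\alpha(\tilde W-W))\,d\alpha$. In probability,
\[
If(Y)\one_{A^c}\to u''(W)f(S),\qquad\tau^{-1}\big(f(Y)-f(S)\big)\one_{A^c}\to-\ip{\nabla f(S)}{T}.
\]
Both left sides are bounded by $\Gamma$. Dominated convergence, (ii) and $\tau=O(\delta)$ give the claim.
\end{proof}

We next locate the crash. Define $r>0$ by $\lambda r^p=|u(\eta)|$, so that
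\begin{equation}\label{eq:taur}
\tau^p=\Big(\frac{\Upsilon r^p}{p\,|u(\eta)|}\Big)^q.
\end{equation}

\begin{lemma}\label{lem:crash}
We have $|S|\le r$ a.s.\ on $A$. Along any sequence $\delta\downarrow0$:
\begin{enumerate}[(i)]
\item if $\eta\le x=x_\delta\to0$ and $m=O(M(x))$, then $r\le(1+o(1))\Lambda(x)$ and $\tau^p\le(1+o(1))\Phi_1(x)$;
\item if $m/M(\eta)\to\kappa\in(0,\infty)$, then $r\sim\Lambda(\eta)$, $\tau^p\sim\Phi_1(\eta)$ and $\E[|S|^p\one_A]\sim\kappa\,\Phi_2(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $A$ we have $u(\eta)+\lambda|S|^p=F_S(0)\le F_S(S)<0$, so $|S|\le r$. On $A^c\cap\{|S|\ge\sqrt\eta\}$, Lemma \ref{lem:dich} gives
\[
u(c\sqrt\eta)\le F_S(Y)\le F_S(0)=u(\eta)+\lambda|S|^p.
\]
On this event, therefore, $|S|\ge r':=r\,(1-u(c\sqrt\eta)/u(\eta))^{1/p}$. Since $|u|$ has index $1-\gamma<0$, we have $r'\sim r$. As $|S|$ has all negative moments,
\[
\P(|S|<r')\le m+\P(|S|<\sqrt\eta)=m+O(\eta^n)\quad\text{for every }n.
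\]

(i) The right side is eventually smaller than $CM(x)$. Hence $r'\le L(CM(x))\sim\Lambda(x)$. The bound on $\tau$ follows from \eqref{eq:taur} and $|u(\eta)|\ge|u(x)|$.

(ii) Since $\P(|S|\le r)\ge m$, we have $r\ge L(m)\sim\Lambda(\eta)$. With (i) for $x=\eta$, this gives $r\sim\Lambda(\eta)$, and then $\tau^p\sim\Phi_1(\eta)$ by \eqref{eq:taur}. Finally,
\[
\int_0^mL(\alpha)^p\,d\alpha\le\E[|S|^p\one_A]\le mr^p,
\]
and both bounds are equivalent to $m\Lambda(\eta)^p\sim\kappa\,\Phi_2(\eta)$.
\end{proof}

\subsection{The value function and the optimal strategy}

\begin{theorem}\label{thm:inv}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, let $p\in(1,\infty)$, and define $b,t,a$ by \eqref{eq:b} and \eqref{eq:ta}. Then the expansions \eqref{eq:V} and \eqref{eq:pi} hold as $\delta\downarrow0$. Moreover, for every choice of least favourable models,
\begin{equation}\label{eq:tk}
\tau\sim t\qquad\text{and}\qquad k=\ell+a+o(\delta+b).
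\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: the first-order condition.} Apply Lemma \ref{lem:shift}(iii) to the coordinates of $s-S_0$. The left side vanishes by \eqref{eq:lf}, so
\begin{equation}\label{eq:Delta}
\Delta=\tau\dot\pi-(k-\ell)H^{-1}S_0+o(\delta+|\Delta|).
\end{equation}
Since $\eta=-\ip{S_0}{\Delta}$, we get $\eta=\tau\dot\eta+\beta(k-\ell)+o(\delta+|\Delta|)$. Solving for $k-\ell$ and substituting in \eqref{eq:Delta} shows that $|\Delta|=O(\delta+\eta)$. Thus
\begin{equation}\label{eq:k}
\beta(k-\ell)=\eta-\tau\dot\eta+o(\delta+\eta).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\tau\sim t,\qquad\eta\sim b\ \text{ if }\ell>0,\qquad\eta=\max\{b,t\dot\eta\}+o(\delta+b)\ \text{ if }\ell=0.
\end{equation}
Given this, \eqref{eq:k} yields \eqref{eq:tk}, and \eqref{eq:Delta} yields \eqref{eq:pi}. It suffices to prove \eqref{eq:claim} along sequences $\delta\downarrow0$ for which $\eta/\delta\to z\in[0,\infty]$.

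\smallskip
\textit{Step 2: $\ell>0$ or $z=\infty$.} Here \eqref{eq:k} gives $k\sim\ell+\eta/\beta$, that is, $m\sim M(\eta)$. By Lemma \ref{lem:crash}(ii) and \eqref{eq:budget}, $\delta^p\sim\Phi(\eta)$. Hence $\eta\sim b$ and $\tau^p\sim\Phi_1(b)=t^p$. If $\ell=0$, then also $t=O(\delta)=o(b)$. This proves \eqref{eq:claim} in these cases.

\smallskip
\textit{Step 3: $\ell=0$ and $z<\infty$.} Now $\eta$ and $k$ are $O(\delta)$. Since $m|u(\eta)|=O(k\eta)$ and $1/\lambda=p\tau^{p-1}/\Upsilon$,
\begin{equation}\label{eq:small}
\E[|S|^p\one_A]\le mr^p=\frac{m|u(\eta)|}{\lambda}=O(\delta^{p+1}).
\end{equation}
So $\tau\sim\delta$ by \eqref{eq:budget}. Then \eqref{eq:k} gives $\beta k/\delta\to z-\dot\eta$. As $k\ge0$, we have $z\ge\max\{\dot\eta,0\}$.

Take $z'>z$ and $x=z'\delta$. Eventually $\eta\le x$ and $m\le k/u'(x)=O(M(x))$. By Lemma \ref{lem:crash}(i),
\[
\Phi(b)\sim\delta^p\sim\tau^p\le(1+o(1))\,\Phi(z'\delta).
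\]
Letting $z'\downarrow z$, we find $\limsup b/\delta\le z$. In particular $\theta\ge1$, so $\gamma\le p<2p-1$. Hence $\Phi\sim\Phi_1$ and $t\sim\delta\sim\tau$.

It remains to show that $\max\{b/\delta,\dot\eta\}\to z$. If $z=\max\{\dot\eta,0\}$, this follows from $0\le b/\delta\le z+o(1)$. If $z>\max\{\dot\eta,0\}$, then
\[
m/M(\eta)=\beta k/\eta\to1-\dot\eta/z\in(0,\infty).
\]
Lemma \ref{lem:crash}(ii) and \eqref{eq:small} give $\Phi_1(\eta)\sim\delta^p$ and $\Phi_2(\eta)=o(\delta^p)$. So $b\sim\eta\sim z\delta$, which completes the proof of \eqref{eq:claim}.

\smallskip
\textit{Step 4: the value.} By \eqref{eq:lf},
\[
V(\delta)=U(\pi_\delta)+m\,u(\eta)-\E[u(w_{\pi_\delta}(S))\one_A]+\E\big[\big(u(\tilde W)-u(w_{\pi_\delta}(S))\big)\one_{A^c}\big].
\]
The third term is $o(\delta)$ by Lemma \ref{lem:shift}(i). By the mean value theorem and Lemma \ref{lem:shift}(ii), the fourth is $-\tau\E[u'(W)\ip{\pi^\star}{T}]+o(\delta)=-\Upsilon t+o(\delta)$. With Lemma \ref{lem:base} we obtain
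\[
V-V(\delta)=\Upsilon t+\ell\eta+\tfrac12\ip{\Delta}{H\Delta}+(1+o(1))\frac{k\eta}{\gamma-1}+o(\delta+|\Delta|^2).
\]
If $\ell>0$, then $k\to\ell$, $\eta\sim b$ and $|\Delta|^2=o(\delta+b)$, which gives \eqref{eq:V}. If $\ell=0$, then up to errors $O(\delta)+o(b)$ we have $\eta=b$, $k=b/\beta$ and $\Delta=-(b/\beta)H^{-1}S_0$. Both $k\eta$ and $\ip{\Delta}{H\Delta}$ thus equal $b^2/\beta+o(\delta+b^2)$, and \eqref{eq:V} follows again.
\end{proof}

\section{Robust marginal utility pricing}\label{sec:price}

\subsection{Expansion of the price}

For a least favourable model $\P^\star$, let $\Q_\delta$ be the martingale measure whose density with respect to $\P^\star$ is proportional to $u'(w_{\pi_\delta})$.

\begin{theorem}\label{thm:price}
Under the assumptions of Theorem \ref{thm:inv}, let $g$ be Lipschitz and $\P$-a.e.\ differentiable. For small $\delta>0$ a marginal utility price exists, and it is unique if $\P$ has a Lebesgue density. Every choice of marginal utility prices satisfies
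\[
\hat p(\delta)=\hat p+t\,\dot p+\frac aZ\,\tilde g(0)+o(\delta+b).
\]
Moreover, $\P^\star(\{0\})=o(\delta)$ and $\Q_\delta(\{0\})\to\ell/Z$. If $\ell=0$, then $\Q_\delta(\{0\})=a/Z+o(\delta+b)$.
\end{theorem}

\begin{proof}
Existence and uniqueness follow from Lemmas \ref{lem:saddle} and \ref{lem:mult}. Given $\hat p(\delta)$, take the least favourable model which represents it in Lemma \ref{lem:saddle}. By the martingale condition in \eqref{eq:lf},
\[
\hat p(\delta)-\hat p=\frac{\E[u'(\tilde W)\,\tilde g(Y)]}{\E[u'(\tilde W)]}.
\]
Lemma \ref{lem:shift}(iii) with $f=1$, together with $k\to\ell$, shows that the denominator tends to $Z$. With $f=\tilde g$ and \eqref{eq:orth}, it shows that the numerator is
\[
(k-\ell)\,\tilde g(0)-\tau D(\tilde g)+o(\delta+|\Delta|).
\]
By Theorem \ref{thm:inv}, this equals $a\,\tilde g(0)-tD(\tilde g)+o(\delta+b)$, which gives the expansion. The last claims follow from Lemma \ref{lem:shift}(i), the identity $\Q_\delta(\{0\})=k/\E[u'(\tilde W)]$ and \eqref{eq:tk}.
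\end{proof}

\subsection{Selection of a price for non-traded assets}

Let $\Xi$ be a vector of non-traded assets with values in a closed set $\cE\subseteq\R^{d'}$. Let $\bar\P$ be the baseline law of $(S,\Xi)$, with first marginal $\P$. We use Definition \ref{def:price} with a payoff $g(S,\Xi)$ and the Euclidean $p$-Wasserstein ball around $\bar\P$ on $\cS\times\cE$.

\begin{theorem}\label{thm:select}
Let the assumptions of Theorem \ref{thm:inv} hold with $\ell>0$. Suppose that $\bar\P$ has a finite $p$-th moment and support $\cS\times\cE$, that $\P$ has a Lebesgue density, and that $g$ is bounded and continuous. Put $x_0=\E[u'(W)g(S,\Xi)]/Z$.
\begin{enumerate}[(i)]
\item For $\delta=0$, each number $x_0+\ell g(0,\xi)/Z$ with $\xi\in\cE$ is a marginal utility price.
\item For small $\delta>0$ the marginal utility price is unique. If a version of $\E[g(0,\Xi)\mid S=s]$ converges to $g_0$ as $s\to0$, then
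\[
\lim_{\delta\downarrow0}\hat p(\delta)=x_0+\frac{\ell}{Z}\,g_0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x=x_0+\ell g(0,\xi)/Z$ and $f=w_\pi+\eps(g-x)$. From $\E[u'(W)X]=\ell S_0$ and the definition of $x$,
\[
\E\big[u'(W)\big(f(S,\Xi)-W\big)\big]=-\ell f(0,\xi).
\]
If $\E[u(f)]>-\infty$, then $f>0$ a.s. By continuity and the support assumption, $f(0,\xi)\ge0$. Concavity of $u$ gives $\E[u(f)]\le V$, with equality for $(\pi,\eps)=(\pi^\star,0)$. So $x$ is a marginal price.

(ii) The first marginals of the measures in $B_\delta(\bar\P)$ form exactly $B_\delta(\P)$, since $S$ can be moved with $\Xi$ held fixed. Hence $V(\delta)$ and $\pi_\delta$ are unchanged. Lemma \ref{lem:saddle} holds on $\cS\times\cE$ with the same proof, as $g$ is bounded.

Couple a least favourable $(Y,\Xi')$ with $(S,\Xi)$ at cost at most $\delta^p$. The law of $Y$ satisfies \eqref{eq:lf}. By Lemma \ref{lem:mult}, $Y=y_\delta(S)$ and $\E|Y-S|^p=\delta^p$. The latter exhausts the budget, so $\Xi'=\Xi$ a.s. The least favourable model is therefore unique, and so is the price:
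\[
\hat p(\delta)=\frac{\E[u'(\tilde W)g(Y,\Xi)\one_{A^c}]+k\,\E[g(0,\Xi)\mid A]}{\E[u'(\tilde W)]}.
\]
Here $k\to\ell>0$, so $\P(A)>0$ for small $\delta$. The denominator tends to $Z$. The first term of the numerator tends to $Zx_0$ by dominated convergence.

The event $A=\{y_\delta(S)=0\}$ is determined by $S$ and contained in $\{|S|\le r\}$. Since $m\sim M(\eta)$, Lemma \ref{lem:crash}(ii) gives $r\sim\Lambda(\eta)$. This tends to $L(0+)$, which is zero by the support assumption. Conditioning on $S$ now yields $\E[g(0,\Xi)\mid A]\to g_0$.
\end{proof}

\appendix
\section{Proofs for Section \ref{sec:base}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:base}]
We have $u'(x)=u'(1)\exp(-\int_1^xR(y)\,dy/y)$. This gives regular variation and the polynomial bounds. Since $\gamma>1$, both $|u(x)|$ and $xu'(x)$ tend to infinity as $x\downarrow0$. By l'H\^opital's rule, $xu'(x)/|u(x)|\to\gamma-1$.

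For $\pi\in\cA$ near $\pi^\star$ we have $c|S|\le w_\pi(S)\le C(1+|S|)$. As $|S|$ has all positive and negative moments, $H$ is finite. It is positive definite by Assumption \ref{ass:1}(ii). Dominated convergence gives a second-order Taylor expansion of $U$ at $\pi^\star$ within $\cA$, with gradient $\E[u'(W)X]$ and Hessian $-H$.

By Assumption \ref{ass:2}, every direction $e$ with $\ip{e}{S_0}\le0$ is feasible at $\pi^\star$. Optimality gives $\ip{e}{\E[u'(W)X]}\le0$ for all such $e$, so the gradient is $\ell S_0$ with $\ell\ge0$. Since $\ip{S_0}{\pi-\pi^\star}=-\eta(\pi)$, we obtain \eqref{eq:taylor}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:classical}]
Let $f=w_\pi+\eps(g-\hat p)$, so that $\E_{\Q_u}[f-w_{\pi^\star}]=0$. If $\E[u(f(S))]>-\infty$, then $f(S)>0$ a.s., and either hypothesis gives $\ell f(0)\ge0$. By concavity,
\[
\E[u(f(S))]-V\le\E[u'(W)(f(S)-W)]=-\ell f(0)\le0.\qedhere
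\]
\end{proof}

Finally, let $S$ be non-degenerate multivariate lognormal and put $G(y)=\P(\log|S|\le y)$, which is positive and continuous. The variable $\log|S|$ is a convex function of a Gaussian vector. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\log G$ is concave. Bounding $|S|$ below by one coordinate shows that $\log G(y)/y\to\infty$ as $y\to-\infty$. The slope of $\log G$ therefore tends to infinity, and $G(y-\eps)/G(y)\to0$ for each $\eps>0$. For fixed $\kappa>1$ this gives $e^{-\eps}L(\kappa m)\le L(m)\le L(\kappa m)$ for small $m$. Hence $L$ is slowly varying.

\begin{thebibliography}{99}
\bibitem{Abou} A.~M. Aboussalah. Model doubt, risk aversion, and the threshold for trading: a geometry of pricing measures. arXiv:2611.28288, 2026.
\bibitem{BDOW} D.~Bartl, S.~Drapeau, J.~Ob{\l}\'oj and J.~Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A} 477, 2021.
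\bibitem{BW} D.~Bartl and J.~Wiesel. Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance. \emph{SIAM J. Financial Math.} 14, 2023.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BM} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{Davis} M.~H.~A. Davis. Option pricing in incomplete markets. In \emph{Mathematics of Derivative Securities}. Cambridge University Press, 1997.
\bibitem{GK} R.~Gao and A.~Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Math. Oper. Res.} 48, 2023.
\bibitem{Geweke} J.~Geweke. A note on some limitations of CRRA utility. \emph{Econom. Lett.} 71, 2001.
\bibitem{HKS} J.~Hugonnier, D.~Kramkov and W.~Schachermayer. On utility-based pricing of contingent claims in incomplete markets. \emph{Math. Finance} 15, 2005.
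\bibitem{JO} Y.~Jiang and J.~Ob{\l}\'oj. Sensitivity of causal distributionally robust optimization. Preprint, 2024.
\bibitem{KS} D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 9, 1999.
\bibitem{KSi} D.~Kramkov and M.~S\^irbu. Asymptotic analysis of utility-based hedging strategies for small number of contingent claims. \emph{Stochastic Process. Appl.} 117, 2007.
\bibitem{LSZ} K.~Larsen, H.~M. Soner and G.~\v{Z}itkovi\'c. Conditional Davis pricing. \emph{Finance Stoch.} 24, 2020.
\bibitem{Li} J.~Y.-M. Li. Wasserstein-Kelly portfolios: a robust data-driven solution to optimize portfolio growth. arXiv:2302.13979, 2023.
\bibitem{LWW} Y.~Liu, Q.~Wang and Y.~Wang. Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622, 2026.
\bibitem{Merton} R.~C. Merton. Option pricing when underlying stock returns are discontinuous. \emph{J. Financ. Econ.} 3, 1976.
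\bibitem{OW} J.~Ob{\l}\'oj and J.~Wiesel. Distributionally robust portfolio maximisation and marginal utility pricing in one period financial markets. \emph{Math. Finance} 31, 2021. arXiv:2105.00935.
\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{Rietz} T.~A. Rietz. The equity risk premium: a solution. \emph{J. Monetary Econ.} 22, 1988.
\bibitem{Rubinstein} M.~Rubinstein. The valuation of uncertain income streams and the pricing of options. \emph{Bell J. Econ.} 7, 1976.
\bibitem{Sau} N.~Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345, 2026.
\bibitem{ST} N.~Sauldubois and N.~Touzi. First order martingale model risk and semi-static hedging. Preprint, 2024.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
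\bibitem{Weitzman} M.~L. Weitzman. Subjective expectations and asset-return puzzles. \emph{Amer. Econ. Rev.} 97, 2007.
\end{thebibliography}

\end{document}
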